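# Fuzzy Harmonics and the Limits of the Wigner Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extreme eigenvalues of rotation-invariant Gaussian $N\times N$ matrices on the fuzzy sphere. For a field with a single angular momentum $l$, where $\sqrt N\ll l\le N/\ln^3N$, the eigenvalue distribution tends to the Wigner semicircle. We show that its radius is the edge of the spectrum exactly when $l\ge(\tau_c-o(1))\sqrt N(\ln N)^{3/2}$, and we calculate the edge below this threshold. The number $\tau_c$ is determined by the best constant in a trilinear oscillatory integral inequality. For mixtures of modes well above the threshold, with no mode near the cutoff carrying much weight, the correlated Wigner law of Nair, Polychronakos and Tekel also gives the norms of all polynomial observables.

## 1 Introduction

Wigner's semicircle law describes all but a vanishing fraction of the eigenvalues of a random matrix. Whether it describes the largest one is a separate question. For independent Gaussian unitary matrices it does, and planar diagrams even determine the norm of every polynomial in them [1]. In sparse matrices, rare local fluctuations can push eigenvalues outside the semicircle [2].

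Scalar fields on the fuzzy sphere provide a different family of ensembles, with one propagator $G(l)$ for each angular momentum. Steinacker [3] argued that their eigenvalues obey the semicircle law. Nair, Polychronakos and Tekel [4] summed the planar diagrams for a general kinetic operator $K$. They found a semicircle of radius $2\sqrt f$ for the field $M$, where $f$ is its variance, and a correlated Wigner law for $M$ and $B=KM$. We ask how far these results extend from the bulk of the spectrum to its edge.

The closest rigorous results are general matrix concentration inequalities. Bandeira, Boedihardjo and van Handel [5] proved convergence of norms under a condition that here reads $\max_lG(l)/f=o(\ln^{-3}N)$. For a single harmonic this ratio always exceeds $1/2$. Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [6] sharpened those inequalities by representing the matrix on a Fock space and restricting to low particle numbers. Subsection 2.2 uses that method, and we claim no novelty for the general bounds there.

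The present work identifies the fluctuations that move the edge, and finds their exact size. For a single harmonic with $l\sim\tau\sqrt N(\ln N)^{3/2}$ we prove that, in probability,

$$\frac{\|M\|}{\sqrt f}\longrightarrow\begin{cases}2,&\tau\ge\tau_c,\\ (\tau_c/\tau)^{1/3}+(\tau/\tau_c)^{1/3},&\tau<\tau_c,\end{cases}$$

although the semicircle law holds for every $\tau>0$. This is our main result. No mixture of modes between this $l$ and $N^{1/2+o(1)}$ has a larger edge. For mixtures far above the threshold, subject to a restriction near the cutoff, we prove that the joint law of [4] determines all polynomial norms.

The form of the limit is familiar from matrices with an added spike [7]. Here the ensemble produces its own spikes, out of squeezed states that play the role of Knapp's example in Fourier restriction. Restriction estimates for Weyl operators are studied in [8]. The exponent we need comes from a trilinear estimate of Li and Xiao [9], whose splitting argument we refine. The calculation of the constant follows the concentration-compactness approach to restriction inequalities, as in [10].

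## 2 Ensembles and spectral edges

### 2.1 The ensembles

Let $L_\alpha$ be the spin-$j$ generators, with $N=2j+1$. Let $T^{(l)}_A$ be orthonormal hermitian matrices of spin $l$, where $0\le l<N$ and $1\le A\le2l+1$. The field is

$$M=\sum_{l,A}\sqrt{G(l)}\,c^l_A\,T^{(l)}_A\equiv\sum_ic_iM_i\equiv M(c),$$

with independent standard normal $c_i$. The propagator $G\ge0$ may depend on $N$. By Schur's lemma, the expectation of any function of $M$ is a multiple of the identity. In particular $\mathbb EM^2=f=N^{-1}\sum(2l+1)G(l)$. We normalize $f=1$ wherever $f$ is not displayed, and write $\mathrm{tr}=N^{-1}\mathrm{Tr}$.

Define

$$p_l=\frac{(2l+1)G(l)}{Nf},\qquad r_l=\sqrt{\frac{l(l+1)}N},\qquad \eta=\sum_lp_l\min(1,r_l^{-2/3}).$$

The constant that will govern the edge is

$$\mathcal C=\sup_{\|u\|_2=\|v\|_2=1}\int_{\mathbb R}\left|\int_{\mathbb R}\overline{v(y+t/2)}\,u(y-t/2)\,e^{-it^2y}\,dy\right|^2dt .\tag{1}$$

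We shall see that $1.89<\mathcal C<3.5$. Finally, put

$$\theta=\sqrt{\frac{\mathcal C\,\eta\ln N}{2\pi}},\qquad \Phi(\theta)=\begin{cases}2,&\theta\le1,\\ \theta+1/\theta,&\theta>1.\end{cases}\tag{2}$$

"With high probability" means with probability tending to one. Constants $C$ may change from line to line, and we pass to subsequences freely. We use Slepian's lemma and the Gaussian concentration, Poincaré and isoperimetric inequalities [11]. Standard angular momentum formulae are taken from [12].

### 2.2 The exchange rule and bounds on correlators

Write $c_i=b_i+b_i^\dagger$ on bosonic Fock space, so that $\mathbb E$ is the vacuum expectation value. Then $M=A+A^\dagger$, with $A=\sum M_i\otimes b_i$. For a second field $M'=\sum c_iM_i'$,

$$AA'^\dagger=\sum_iM_iM_i'+\sum_{i,k}M_iM'_k\otimes b_k^\dagger b_i.\tag{3}$$

On the $n$-particle sector, the last term is a sum of $n$ copies of one exchange operator. Its norm is therefore at most $n\Lambda(M,M')$, where

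$$\Lambda(M,M')=\Big\|\sum_{i,k}M_iM'_k\otimes|k\rangle\langle i|\Big\|.$$

We abbreviate $\Lambda(M,M)$ to $\Lambda$. Two elementary bounds are

$$\Lambda(M,M')\le\sqrt{ff'},\qquad \Lambda(M,M')\le\sqrt{\max G\,\max G'}.\tag{4}$$

The first holds because $u\mapsto\sum M_iu\otimes|i\rangle$ is $\sqrt f$ times an isometry. For the second, write the matrix element between $(y_k)$ and $(x_i)$ as

$$\sum_{a,b,d}\Big(\sum_ix_i(d)M_i\Big)_{ba}\Big(\sum_k\overline{y_k(b)}M'_k\Big)_{ad}$$

and apply Cauchy–Schwarz.

Expand $(A+A^\dagger)^{2q}$ and use $\|A^\dagger\|^2\le f+n\Lambda$ on the $n$-particle sector. Together with Markov's inequality at $q=\lceil\ln N\rceil$, this gives

$$\mathbb E\,\mathrm{tr}M^{2q}\le4^q(f+q\Lambda)^q,\qquad \|M\|\le C\sqrt{f+\Lambda\ln N}\ \text{ with high probability}.\tag{5}$$

Evaluating the exchange operator on a product vector gives

$$\|M(c')\|\le\sqrt\Lambda\,|c'|\quad\text{for every real }c'.\tag{6}$$

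Suppose that all exchange norms among $M,M'$ tend to zero and that their covariances converge. Then (3) reduces to the rule for free creation operators, and only planar contractions survive. Expected traces of polynomials converge to those of a semicircular pair $S=(S_1,S_2)$ with the limiting covariance. By (5), (6) and the Poincaré inequality, the variances of these traces are $o(1)$. So the traces converge in probability.

If the exchange norms are $o(1/\ln N)$, norms converge as well. To see this, change basis so that the limiting covariance is the identity, discarding any null combination by (5). Then $A_aA_b^\dagger=\delta_{ab}+o(1)$ on sectors with $O(\ln N)$ particles. For a hermitian polynomial $F$ of degree $d$, normal ordering gives

$$F^k=\sum_{|w|+|w'|\le kd}\phi(ww')\,A^\dagger_wA_{w'}+o(1).$$

Here $w,w'$ are words, and $\phi$ lists the coefficients of $F(S)^k$ applied to the free vacuum. Hence $\|\phi\|_2\le\|F(S)\|^k$.

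For words of a fixed length, the $A_w^\dagger$ are asymptotically isometries with orthogonal ranges. As in Haagerup's inequality [13], the norm of $F^k$ on these sectors is thus at most $(kd+1)^2\|F(S)\|^k+o(1)$. Take the moment of order $2\lceil\ln N\rceil$, apply Markov's inequality, and then let $k\to\infty$. We obtain $\|F\|\le\|F(S)\|+o(1)$ in probability. Convergence of traces gives the opposite inequality. A general polynomial is treated through $F^\dagger F$.

### 2.3 Scaling of the exchange term and special cases

Let $M,M'$ be single harmonics $l,l'$ of unit variance. The exchange operator commutes with rotations. On total spin $J$ it is the recoupling coefficient

$$\pm N\begin{Bmatrix}J&j&l\\ j&j&l'\end{Bmatrix}.$$

The case $J=j$ occurs in the nonplanar one-loop diagram [14]. We need a bound for all $J$.

Assume $r_l,r_{l'}\ge1$, and set $\lambda=l(l+1)$, $\lambda'=l'(l'+1)$, $x=2r_lr_{l'}$ and $\epsilon=\max(l,l')/N$. We shall show that

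$$\Lambda(M,M')\le C\big(x^{-1/3}+\epsilon^{1/2}\big).\tag{7}$$

By (4) we may take $\epsilon$ small. For $J=j+m$ with $|m|\le\min(l,l')$, let $\psi_m$ be $\sqrt{N(2J+1)}$ times the $6j$ symbol, and extend it by zero. Then $\psi$ is a unit vector, and it suffices to bound $\max|\psi_m|$. The Schulten–Gordon recursion [15], in symmetric form, reads

$$a_{m+1}\psi_{m+1}+a_m\psi_{m-1}=d_m\psi_m,$$

$$a_m=\frac{\sqrt{e_\lambda e_{\lambda'}}}{2NJ\sqrt{4J^2-1}},\qquad e_\lambda=[\lambda-m(m-1)]\,[(N+m)(N+m-1)-\lambda],$$

$$d_m=\frac{m(N+m)\,[J(J+1)+j(j+1)-\lambda-\lambda']-\lambda\lambda'}{2NJ(J+1)}.$$

Since $1/N\le C\epsilon^2/x$ and $1/\min(\lambda,\lambda')\le C\epsilon^2/x^2$, these formulae give

$$|a_m-x/2|+|d_m-m|\le C\epsilon^2(x+m^2/x).$$

They also give $a_m\le Cx$ and $|d_m|\ge|m|/2-Cx$. The recursion then implies $|m\psi_m|\le Cx(|\psi_{m-1}|+|\psi_m|+|\psi_{m+1}|)$, and so $\|m^2\psi\|\le Cx^2$. Consequently the operator

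$$(Z\psi)_m=m\psi_m-\tfrac x2(\psi_{m+1}+\psi_{m-1})$$

satisfies $\|Z\psi\|\le C\epsilon^2x$.

The Bessel functions $J_{m-k}(x)$ form an orthonormal eigenbasis of $Z$, with eigenvalues $k\in\mathbb Z$. Expand $\psi$ in this basis and put $\nu=1+C\epsilon^2x$. Cauchy–Schwarz and Neumann's addition formula give

$$\psi_m^2\le2\sum_k\frac{J_{m-k}(x)^2}{1+k^2/\nu^2}\le\nu\int_{\mathbb R}e^{-\nu|t|}\,|J_0(2x\sin\tfrac t2)|\,dt.$$

If $\epsilon^2x\le1$, Landau's bound $|J_k(x)|\le x^{-1/3}$ [16] makes the sum $O(x^{-2/3})$. Otherwise $|J_0(y)|\le|y|^{-1/2}$ bounds the last expression by $C\sqrt{\nu/x}\le C\epsilon$. This proves (7).

Now consider general propagators for $M$ and $M'$, both with $\eta\ln N\to0$. There are three ranges of modes.

1. The modes with $r_l<1$ have variance at most $\eta$. By (4) and (5), their norm tends to zero.
2. On the modes with $r_l\ge1$ and $l\le N/\ln^3N$, each block of the exchange operator is bounded by $\sqrt{p_lp'_{l'}}$ times (7). The whole operator has norm at most $C(\sqrt{\eta\eta'}+\ln^{-3/2}N)$.
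3. Suppose the remaining modes have $p_l,p_l'\le N^{-2/3}$. Then their propagators are at most $N^{-2/3}\ln^3N$, while those in range 2 are at most $\sqrt N$. By (4), the exchange terms involving range 3 are $O(N^{-1/12}\ln^{3/2}N)$.

Subsection 2.2 now yields the following strengthening of [4].

**Result 1.** *Let $K$ act as a real number on each harmonic. Normalize $M$ and $B=KM$ to unit variance, and suppose their correlation tends to $\gamma$. Suppose that each has $\eta\ln N\to0$, and $p_l\le N^{-2/3}$ for all $l>N/\ln^3N$. Then the normalized trace and the norm of every polynomial in $M,B$ converge in probability to their values for a semicircular pair with correlation $\gamma$.*

This includes the power laws $G(l)\sim l^\alpha$, $\alpha>-2$, of [4], with $K$ the Laplacian. For them $\eta$ decays as a power of $N$, and $p_l\le C/l$.

### 2.4 The flat limit

For the rest of this section, assume that $G$ is supported on

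$$r_{\min}\le r_l\le r_{\max},\qquad r_{\min}\to\infty,\qquad r_{\max}=N^{o(1)}.\tag{8}$$

Then (7) gives $\Lambda\le C\eta\to0$, so the semicircle law holds.

Write $|n\rangle$ for the state with $L_3=j-n$. Let $P$ project onto $n<D$, where

$$D=\lceil r_{\max}^2\ln^4N\rceil=N^{o(1)}.$$

We identify these states with the first $D$ states of a harmonic oscillator. Let $W(q,p)=e^{i(p\hat q-q\hat p)}$, and let $\sigma_r$ be the uniform probability measure on the circle of radius $R=\sqrt2\,r$ in the $(q,p)$ plane. Define

$$Q_r(u,v)=\int|\langle v,W(\xi)u\rangle|^2\,d\sigma_r(\xi).$$

We claim that, uniformly for unit vectors in the range of $P$,

$$\mathbb E|\langle v,Mu\rangle|^2=\sum_lp_l\,Q_{r_l}(u,v)+O(N^{-1+o(1)}).\tag{9}$$

Fix $l$, $r=r_l$ and $0\le m<D$. Let $t(n)$ be the $(n+m,n)$ entry of the spin-$l$ tensor of weight $-m$, scaled to have squared Hilbert–Schmidt norm $N/(2l+1)$. Let $w(n)=\langle n+m|e^{r(a^\dagger-a)}|n\rangle$. By Parseval's identity on the circle, it suffices to show $t(n)=w(n)+O(N^{-1+o(1)})$ for $n+m<D$. Negative $m$ follow by taking adjoints.

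We choose both initial values positive. They are

$$t(0)^2=\frac{(l+m)!\,N!\,(N-1-m)!}{(l-m)!\,m!\,(N+l)!\,(N-1-l)!},\qquad w(0)^2=\frac{r^{2m}e^{-r^2}}{m!}.$$

Their ratio is $1+O(N^{-1+o(1)})$.

The Laguerre recursion says that $w$ solves the eigenvalue equation, at $r^2$, of the Jacobi matrix with diagonal $2n+m+1$ and off-diagonal $-\sqrt{(n+1)(n+m+1)}$. The fuzzy Laplacian divided by $N$ gives the same equation for $t$, with two changes:

- the diagonal is $[(N-1)(2n+m+1)-2n(n+m)]/N$;
- the off-diagonal is multiplied by $\sqrt{(N-1-n)(N-1-n-m)}/N$.

Call the leading $n\times n$ blocks $\mathcal J$ and $\mathcal J+E$, so that $\|E\|\le CD^2/N$. Each solution equals its initial value times the characteristic determinant of its block, divided by the product of the moduli of the off-diagonal entries. The prefactors agree to the required accuracy.

To compare the determinants, put $\rho^2=r^2+i/D$ and multiply both matrices by $(\mathcal J-\rho^2)^{-1}$. This resolvent has norm at most $D$ and turns $\mathcal J-r^2$ into a contraction. Hadamard's inequality gives

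$$|\det(\mathcal J+E-r^2)-\det(\mathcal J-r^2)|\le\big[(1+D\|E\|)^D-1\big]\,|\det(\mathcal J-\rho^2)|.$$

The last determinant, multiplied by the prefactor of $w$, is at most

$$|\langle n+m|e^{\rho(a^\dagger-a)}|n\rangle|\le\big\|e^{(\rho-r)(a^\dagger-a)}|n\rangle\big\|\le C,$$

since $|\rho|\ge r$ and $|\rho-r|\le1/D$. This proves (9).

### 2.5 The largest variance

Set $\kappa=(2R)^{1/3}$. An arc of the circle of length $\kappa$ fits into a box of size $\kappa\times\kappa^{-1}$, which is the shape of a single squeezed state. Note that $\kappa/R=r^{-2/3}$ and $1/(\kappa R)=r^{-4/3}/2$.

Let $U_{x,\omega}$ dilate $q$ by $\kappa$, rotate phase space by $\omega$, and translate by $x$. Let $\mathcal D_r$ be the set of states $U_{x,\omega}|0\rangle$. We first show that only these states can produce a variance of order $r^{-2/3}$. For every $\delta>0$ and all $r\ge1$,

$$r^{1/3}\sup_{|v|=1}Q_r(z,v)^{1/2}\le\delta|z|+C_\delta\sup_{\varphi\in\mathcal D_r}|\langle\varphi,z\rangle|.\tag{10}$$

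It suffices to treat a quarter of the circle. The supremum of $Q_r(z,v)$ is the norm of the Gram operator of the vectors $W(\xi)z$. Its kernel has modulus $|\mathcal A_z(\xi-\xi')|$, where $\mathcal A_z(\xi)=\langle z,W(\xi)z\rangle$. We have $|\mathcal A_z|\le|z|^2$ and Moyal's identity $\int|\mathcal A_z|^2=2\pi|z|^4$. On a quarter circle, the difference $\zeta=\xi-\xi'$ has density at most $C/(R|\zeta|)$.

The part of the kernel with $|\zeta|<\delta\kappa$ has norm at most $C\delta r^{-2/3}|z|^2$, by Schur's test. The part with $|\zeta|>\kappa/\delta^2$ obeys the same bound in Hilbert–Schmidt norm.

The remaining part is block tridiagonal with respect to arcs of length $\kappa/\delta^2$. In each block, $\zeta$ lies in a box of size $C_\delta\kappa\times C_\delta/\kappa$. On this box $|\mathcal A_\varphi|\ge1/C_\delta$ for a suitably oriented $\varphi\in\mathcal D_r$. The squared Hilbert–Schmidt norm of the block is thus at most $C_\delta r^{-4/3}$ times

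$$\int|\mathcal A_z|^2|\mathcal A_\varphi|^2=\int|\langle W(x)\varphi,z\rangle|^4\,d^2x\le2\pi|z|^2\sup_{\varphi'\in\mathcal D_r}|\langle\varphi',z\rangle|^2.$$

The equality is Plancherel's theorem applied to $|\langle W(x)\varphi,z\rangle|^2$. Adding the three parts and renaming $\delta$ proves (10).

The same splitting bounds $\mathcal C=\sup\int|\langle v,W(t,-t^2)u\rangle|^2dt$. Here the Gram kernel $k$ satisfies $|k|\le1$ and $\iint|t-t'|\,|k|^2=\pi$. Splitting at $|t-t'|=0.58$ gives $\mathcal C\le1.16+\sqrt{\pi/0.58}<3.5$. Two standard Gaussians with momentum offset $2/5$ give $\mathcal C\ge\int e^{-t^2/2-(t^2-2/5)^2/2}dt>1.89$.

We now calculate the largest variance of a diagonal matrix element:

$$\lim_{r\to\infty}r^{2/3}\sup_{|u|=1}Q_r(u,u)=\frac{\mathcal C}{4\pi}.\tag{11}$$

Take any sequence of unit vectors $u$, and fix $\delta'>0$. Choose states from $\mathcal D_r$ one at a time, each overlapping by more than $\delta'$ with the component of $u$ orthogonal to the earlier choices. This stops within $\delta'^{-2}$ steps. Each choice is at distance at least $\delta'$ from the earlier span, so the projection $u'$ of $u$ on the final span has bounded coefficients. By (10), replacing $u$ by $u'$ changes $r^{1/3}Q_r(u,u)^{1/2}$ by at most $2(\delta+C_\delta\delta')$, which can be made arbitrarily small.

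For a direction $\omega$, *box coordinates* measure length in units of $\kappa$ along that direction and $1/\kappa$ across it. A rotation by $O(\kappa^{-2})$ is a bounded map in these coordinates. Along a subsequence, we may therefore group the chosen states as

$$u'=\sum_\alpha U_{x_\alpha,\omega_\alpha}w_\alpha+o(1),$$

where the $w_\alpha$ are fixed finite sums of Gaussians. For $\alpha\ne\beta$, either $\kappa^2\,\mathrm{dist}(\omega_\alpha-\omega_\beta,\pi\mathbb Z)\to\infty$, or $\omega_\alpha=\omega_\beta$ and $x_\alpha-x_\beta\to\infty$ in box coordinates. The terms are asymptotically orthogonal, so $\sum|w_\alpha|^2\le1$.

Let $F_{\alpha\beta}(\xi)$ be the matrix element of $W(\xi)$ between terms $\alpha$ and $\beta$. It is bounded by $C\exp(-|\xi-x_\alpha+x_\beta|^2/C\kappa^2)$, so only arcs of length $O(\kappa)$ matter. If the directions differ, the relative squeezing diverges and $\sup|F_{\alpha\beta}|\to0$. Such a pair contributes $o(r^{-2/3})$.

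If the directions agree, rotate so that $\omega=0$. Up to a constant phase,

$$F_{\alpha\beta}(\xi)=e^{\pm i\,\xi\wedge(x_\alpha+x_\beta)/2}\,\langle w_\alpha,W(\tilde\xi)w_\beta\rangle,\tag{12}$$

where $\tilde\xi$ denotes $\xi-x_\alpha+x_\beta$ in box coordinates. At a point with $|q|\gg\kappa$, the circle crosses any fixed multiple of the box within length $O(\kappa^2/|q|+1/\kappa)=o(\kappa)$. The pair is therefore negligible unless $x_\alpha-x_\beta$ stays within bounded box distance of $\pm(0,R)$. Call such pairs *linked*.

For a linked pair, parametrize the arc by $\xi=\pm(\kappa t,\sqrt{R^2-\kappa^2t^2})$. Then $\tilde\xi\to\pm(t,-t^2)+\text{const}$ and $r^{2/3}d\sigma_r\to dt/2\pi$. Hence

$$\lim r^{2/3}\!\int|F_{\alpha\beta}|^2d\sigma_r\le\frac{\mathcal C}{2\pi}|w_\alpha|^2|w_\beta|^2.$$

Different linked ordered pairs are orthogonal at this order. This is clear if their arcs are far apart on the scale $\kappa$. Otherwise they have the same direction and sign, and their midpoints separate to infinity in box coordinates. The relative phase in (12) is then a diverging multiple of a function that converges smoothly to a nonconstant polynomial of degree at most two. Integration by parts away from its stationary point shows that the cross term vanishes.

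Finally, the links form a bipartite graph, because an odd number of vectors $\pm(0,R)$ cannot sum to $O(\kappa)$. Thus $\sum_{\rm linked}|w_\alpha|^2|w_\beta|^2\le1/2$, which proves the upper bound in (11).

For the lower bound, take

$$u=\big(U_{0,0}\,w+U_{(0,R),0}\,w'\big)/\sqrt2,\tag{13}$$

where $w,w'$ are finite sums of Gaussians that nearly attain (1). There are two linked ordered pairs, and each contributes nearly $\mathcal C/8\pi$. This proves (11). The state (13) has mean oscillator number $O(r^2)$, so by (10) we may project it with $P$ without changing the limit.

### 2.6 The upper edge

We first reduce the problem to a single polar cap. Let $P_{\mathbf n}$ be $P$ rotated to the point $\mathbf n$ of the sphere. With normalized area measure, $(N/D)\int P_{\mathbf n}\,d\mathbf n=1$. Put

$$\bar M=\frac ND\int P_{\mathbf n}MP_{\mathbf n}\,d\mathbf n .$$

This operation multiplies each harmonic by a number. By (9), that number is $D^{-1}\|PWP\|_{HS}^2+O(N^{-1+o(1)})$, where $W=e^{r_l(a^\dagger-a)}$. Moreover

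$$\|(1-P)WP\|_{HS}^2\le\|[W,P]\|_1\le r_l\|[a^\dagger-a,P]\|_1=2r_l\sqrt D.$$

So each multiplier is $1+O(\ln^{-2}N)$, and (4) and (5) give $\|M-\bar M\|\to0$ in probability.

The map $\mathbf n\mapsto P_{\mathbf n}$ is $C\sqrt{ND}$-Lipschitz, and $\|M\|\le C\sqrt{\ln N}$ with high probability. Up to an error $o(1)$, the largest eigenvalue of $M$ is therefore bounded by the maximum of $\lambda_{\max}(P_{\mathbf n}MP_{\mathbf n})$ over a net of $O(ND\ln^2N)=N^{1+o(1)}$ points. It suffices to bound $PMP$ with failure probability $N^{-1-\varepsilon}$.

Fix $\varepsilon>0$ and set $t=\sqrt{2(1+\varepsilon)\ln N}$. By (9) and (11), every shift $H=PM(c')P$ with $|c'|\le t$ satisfies

$$\|H\|\le(1+\varepsilon)\theta\tag{14}$$

for large $N$. By Gaussian isoperimetry, the $t$-neighbourhood of an event of probability at least $1/2$ has probability at least $1-N^{-1-\varepsilon}$. We thus need to bound $PMP+H$ for typical $M$, simultaneously for all these shifts.

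If $\theta\to\infty$, use the moment bound in (5) with $q=\lceil\ln D\rceil$:

$$\mathbb E\|PMP\|\le(D\,\mathbb E\,\mathrm{tr}M^{2q})^{1/2q}\le C\sqrt{1+\eta\ln D}=o(\theta).$$

Together with (14), this settles that case.

Now let $\theta$ converge to a finite limit, so that $\Lambda=O(1/\ln N)$. Choose a constant $\theta'>(1+\varepsilon)\lim\theta$, and put $E_0=\Phi(\theta')+3\varepsilon$. Take a smooth, compactly supported $\chi$ with $\chi(y)=y$ for $|y|\le2+\varepsilon$ and $|\chi|\le2+2\varepsilon$. The moment bound, with $q$ a small multiple of $\ln N$, gives

$$\mathbb E\|P(M-\chi(M))P\|\le D\,\mathbb E\,\mathrm{tr}|M-\chi(M)|\le CD\left[\frac{4(1+q\Lambda)}{(2+\varepsilon)^2}\right]^q\to0.\tag{15}$$

Let $Y=(E_0-\chi(M))^{-1}$. Its expectation is a scalar $m_N$, which tends to $(E_0-\sqrt{E_0^2-4})/2<1/\theta'$. Write $Y^\circ=Y-m_N$. The essential point is that

$$\sup_{|c'|\le t}\|HY^\circ H\|\to0\quad\text{in probability}.\tag{16}$$

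To prove it, note that $t\sqrt\eta$ is bounded. Equations (9) and (10) then give, for each $\delta>0$ and large $N$,

$$|Hz|\le\delta|z|+C_\delta\max_{\varphi\in\mathcal N}|\langle\varphi,z\rangle|.\tag{17}$$

Here $\mathcal N$ is a $(1/\ln N)$-net of the vectors $P\varphi$, with $\varphi\in\mathcal D_r$ and $1\le r\le r_{\max}$. It can be chosen with $N^{o(1)}$ elements. Indeed, $|P\varphi|\le C/D$ when the centre has $|x|>D^2$, and otherwise $\varphi$ is $D^{O(1)}$-Lipschitz in $(x,\omega,r)$.

By (6) and the smoothness of $\chi$, the matrix $Y$ is a $C/\sqrt{\ln N}$-Lipschitz function of $c$ in operator norm. Gaussian concentration and a union bound show that $\max_{\varphi,\varphi'\in\mathcal N}|\langle\varphi,Y^\circ\varphi'\rangle|\to0$. Applying (17) to $z=Y^\circ\varphi$ gives $\sup_H\max_\varphi|HY^\circ\varphi|\to0$. Applying it again to $z=Y^\circ Hv$, with $|v|=1$, gives (16).

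Let $H_+$ be the positive part of $H$. We have $\|H_+^{1/2}Y^\circ H_+^{1/2}\|^2\le\|Y^\circ\|\,\|HY^\circ H\|$. With high probability, for all shifts at once,

$$\|H_+^{1/2}YH_+^{1/2}\|\le m_N\theta'+o(1)<1.$$

This implies $\chi(M)+H<E_0$. By (15), $PMP+H\le E_0+\varepsilon$, as required. We now let $\varepsilon\to0$ and $\theta'\to\lim\theta$, and use the symmetry $M\to-M$.

**Result 2.** *For every sequence of propagators satisfying (8), $\|M\|\le(1+o(1))\sqrt f\,\Phi(\theta)$ with high probability.*

## 3 The case of a single harmonic

We now show that this bound is attained. Let $G$ be supported on one $l$, with $\sqrt N\ll l\le N/\ln^3N$. By (7), $\Lambda\to0$, so the semicircle law holds and $\|M\|\ge2-o(1)$. If $\theta\to0$, Result 1 gives the matching upper bound. If $\theta$ stays away from zero, then $r_l=O(\ln^{3/2}N)$ and Result 2 applies. Only the lower bound for $\lim\theta\in(1,\infty]$ remains.

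By (9) and (13), there is a unit vector $u$ in the range of $P$ with

$$s^2=\mathbb E\langle u,Mu\rangle^2=(1+o(1))\frac{\theta^2}{2\ln N}.$$

For rotations $U_a$, the variables $\zeta_a=\langle U_au,MU_au\rangle/s$ are standard normal. Write $\zeta_a=c\cdot e_a$. The unit vectors $e_a$ are rotations of one spin-$l$ vector supported on $|m|<D$. Their inner products are thus at most $2D\max|d^l_{mm'}(\beta)|$. Here $d^l$ is Wigner's rotation matrix, $|m|,|m'|<D$, and $\beta$ is the angle between the two caps.

The function $y=\sqrt{\sin\beta}\,d^l_{mm'}(\beta)$ obeys

$$y''+(k^2-V)y=0,\qquad k=l+\tfrac12,\qquad |V|\le\frac{5D^2}{\sin^2\beta},\qquad\int_0^\pi y^2d\beta=\frac1k.$$

The energy $y^2+y'^2/k^2$ has logarithmic derivative at most $|V|/k$ in modulus. It therefore varies by a bounded factor on $\sin\beta\ge D^2/l$. Integrating the equation against $y$ times a cutoff shows that its mean on $[\pi/3,2\pi/3]$ is $O(1/l)$. Hence $|d^l_{mm'}(\beta)|\le C(l\sin\beta)^{-1/2}$ in that region.

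Choose $\lfloor N/D^7\rfloor$ caps with mutual angles between $2D^3/l$ and $\pi/2$. All correlations are then $O(D^{-1/2})$. For each $\delta>0$, Slepian's lemma gives

$$\max_a\zeta_a\ge t_-=\sqrt{2(1-\delta)\ln N}\quad\text{with high probability}.\tag{18}$$

If $\theta\to\infty$, this already proves $\|M\|\ge(1-o(1))\theta$.

For finite $\lim\theta$ we must also account for the coupling to the bulk. Let $H$ be any deterministic hermitian matrix of spin $l$ with $\langle v,Hv\rangle\ge\theta'>1$ for some unit vector $v$. For a real polynomial $F$, use $w=F(M)v$ as a trial vector. Schur's lemma gives

$$\mathbb E\,F(M)HF(M)=\big(\mathbb E\,\mathrm{tr}\,F(M)M'F(M)M'\big)\,H,$$

where $M'$ is an independent copy of $M$. By subsection 2.2, the scalar tends to $(\int F\,d\varrho)^2$, where $\varrho$ is the semicircle law on $[-2,2]$.

By (6), $\lambda_{\max}(M+H)$ has variance at most $\Lambda\to0$, and $\mathbb E|w|^4$ is bounded. Taking expectations in $\lambda_{\max}(M+H)\,|w|^2\ge\langle w,(M+H)w\rangle$, we find, whenever $\int F\,d\varrho\ne0$,

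$$\mathbb E\lambda_{\max}(M+H)\ge\frac{\int xF^2d\varrho+\theta'(\int F\,d\varrho)^2}{\int F^2d\varrho}-o(1).$$

Let $F$ approach $(\Phi(\theta')-x)^{-1}$ uniformly on $[-2,2]$. This function has integral $1/\theta'$, so the quotient tends to $\Phi(\theta')$. Uniformly in $H$,

$$\mathbb E\lambda_{\max}(M+H)\ge\Phi(\theta')-o(1).\tag{19}$$

Fix $1<\theta'<\lim\theta$ and $\varepsilon>0$, and take $\delta$ small enough that $st_-\ge\theta'$. Conditionally on $\zeta_a=\zeta\ge t_-$, the field has the law of

$$M-(c\cdot e_a)M(e_a)+\zeta M(e_a).$$

The middle term has expected norm at most $\sqrt\Lambda$. The last term satisfies the hypothesis of (19), with $v=U_au$.

Since $\Lambda=O(1/\ln N)$, Gaussian concentration bounds the conditional probability of $\lambda_{\max}<\Phi(\theta')-\varepsilon$ by $N^{-b}$. The exponent $b>0$ does not depend on $\delta$, so we may take $\delta<b$. Using (18) and summing over the caps,

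$$\mathbb P\big(\lambda_{\max}(M)<\Phi(\theta')-\varepsilon\big)\le o(1)+N\cdot N^{-(1-\delta)}N^{-b}\to0.$$

Letting $\theta'\to\lim\theta$ and $\varepsilon\to0$ completes the lower bound.

**Result 3.** *Let $M$ be a single harmonic with $\sqrt N\ll l\le N/\ln^3N$. Then, in probability, the eigenvalue distribution of $M/\sqrt f$ tends to the semicircle on $[-2,2]$, and*

$$\frac{\|M\|}{\sqrt f}=(1+o(1))\,\Phi\!\left[\left(\frac{\tau_c\sqrt N(\ln N)^{3/2}}{l}\right)^{1/3}\right],\qquad\tau_c=\left(\frac{\mathcal C}{2\pi}\right)^{3/2}.$$

*In particular, $\|M\|/\sqrt f\to2$ if and only if $\liminf\, l/(\sqrt N\ln^{3/2}N)\ge\tau_c$. The constant satisfies $0.16<\tau_c<0.42$.*

These examples can be realized by actions of the form considered in [4]. Take unit mass and $K=\big((L^{adj})^2-l(l+1)\big)^2$. The other harmonics then carry total weight $O(l^{-2})$. By (4) and (5), they do not affect Result 3.

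## 4 Conclusions and discussion

Under the hypotheses of Result 1, the planar calculation of [4] determines the norms of all polynomials in the field and its kinetic term. Result 3 shows how far this can be pushed. The condition $\eta\ln N\to0$ cannot be relaxed to boundedness, and the weight $r_l^{-2/3}$ cannot be replaced by any weight that decays faster. For single harmonics with $\sqrt N\ll l\ll\sqrt N\ln^{3/2}N$, every fixed moment has its planar limit, yet the Wigner radius is too small by a diverging factor. Within the window (8), single harmonics have the largest possible edge for a given $\eta$.

The threshold has a geometric origin. A harmonic displaces states by a distance of order $r_l$ in phase space. Two squeezed states couple coherently through a fraction of order $r_l^{-2/3}$ of the circle of displacements. The sphere offers $N^{1-o(1)}$ nearly independent places for such a pair, and the strongest pair leaves the semicircle when $r_l^{-2/3}\ln N$ exceeds $2\pi/\mathcal C$.

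Some restriction near the cutoff is needed in Result 1. For $l=N-1$, the matrix $|0\rangle\langle N-1|$ lies entirely in that harmonic, so the corresponding entry of $M$ has variance $N/(2N-1)$. Its rotated copies have correlations bounded by $\cos^{2l}(\beta/2)+\sin^{2l}(\beta/2)$. Choosing of order $\sqrt N$ points with mutual angles in $[N^{-1/4},\pi/2]$ shows that $\|M\|$ is at least of order $\sqrt{\ln N}$, although $\eta\ln N\to0$.

We have not determined the edge for single harmonics above $N/\ln^3N$, nor extended the sharp constant of Result 2 beyond the window (8). We also do not know the exact value of $\mathcal C$.
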